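\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, tikz}
\usepackage[round,comma]{natbib}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\pa}{{\rm pa}}
\newcommand{\seq}[1]{\langle #1 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Every Pattern Criterion for Markov Equivalence\\ of Ancestral Graphs is Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that every characterization of Markov equivalence for maximal ancestral graphs by edge patterns, or by connected induced subgraphs, assigns $\Omega(3^{n/3})$ features to some graph on $n$ vertices, and that this bound is sharp. We also show that the largest order of a collider with order, a notion which escapes the bound by recursion, is $\Theta(n^3)$.
\end{abstract}

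\citet{zzl} call a collider path \emph{minimal} when no shorter collider path can be obtained from it by leaving out non-endpoints; single edges are included. For maximal ancestral graphs (MAGs), these paths play the part that edges and unshielded colliders play for directed acyclic graphs:

\begin{theorem}\label{thm:zzl} {\bf (Zhao, Zheng, Liu)}
The Markov equivalence class of a MAG determines, and is determined by, its set of minimal collider paths.
\end{theorem}

\citet{supp} gave a bi-directed graph on $n$ vertices with $2^{\Omega(\sqrt n\log n)}$ minimal collider paths. This leaves open whether a better choice of configurations would always give a short list. The list can certainly be pruned. Among the paths with four or more vertices only the discriminating ones are needed, and a bi-directed graph has none of these. \citet{meek} prove a characterization of this kind for the larger class of separable graphs. We show that no choice of configurations avoids exponential growth, and that the pruned list is optimal up to a constant factor.

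Fix a set $V$ of $n$ vertices. A \emph{feature} is a property of MAGs on $V$. It \emph{separates} two graphs if exactly one of them has it. A \emph{criterion} is a set of features such that two MAGs on $V$ are Markov equivalent if and only if no feature in the set separates them. The \emph{load} of a criterion is the largest number of its features held by a single MAG. Some restriction on features is needed, since the equivalence classes themselves form a criterion of load one. We consider two.

\begin{itemize}
\item A \emph{pattern} lists, for each pair of vertices $u,v$, which of the five states (no edge, $u\to v$, $u\leftarrow v$, $u\lra v$, $u-v$) are permitted. A graph has this feature if every pair is in a permitted state. A pattern may involve all $n$ vertices, and may require or forbid any edges and edge marks.
\item A feature is \emph{local}, with \emph{support} $W\subseteq V$, if it depends only on the subgraph induced by $W$, and holds only when this subgraph is connected. The dependence is arbitrary, and $W$ may have any size.
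\end{itemize}

A \emph{pattern criterion} consists of patterns, and a \emph{local criterion} of local features. Neither has to be symmetric in the vertex labels or easy to compute. Theorem~\ref{thm:zzl} gives a criterion of both kinds; see (F2) below. Let $M(m)$ be the largest product of positive integers with sum $m$, so that $3^{(m-1)/3}\le M(m)\le 3^{m/3}$.

\begin{theorem}\label{thm:main}
Let $n\ge4$.
\begin{enumerate}
\item[(i)] There are two MAGs on $V$, differing in a single arrowhead, such that every pattern criterion and every local criterion contains at least $M(n-3)$ features separating them. Every such criterion therefore has load at least $M(n-3)/2$. This holds even if the criterion need only be correct for MAGs without undirected edges.
\item[(ii)] The minimal collider paths that are discriminating, or have at most three vertices, form a criterion of both kinds with load $O(3^{n/3})$.
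\end{enumerate}
Thus, for either kind of criterion, the least possible load is $\Theta(3^{n/3})$.
\end{theorem}

The theorem concerns the form of a characterization, and is not a bound on running time. Polynomial-time tests are given by \citet{ars}, \citet{hu}, \citet{claassen} and \citet{wienobst}. It shows that the short lists of triples used by the first two could not have been replaced by short lists of patterns or of local features. Our example is built on a braid, the graph which maximizes the number of induced paths between two vertices \citep{morrison}. The work lies in showing that every criterion must spend a separate feature on each path.

We use the terminology of \citet{ars}. In particular, a path $\seq{x,q_1,\dots,q_r,b,y}$ with $r\ge1$ is \emph{discriminating} for its last triple if $x$ and $y$ are not adjacent, and each $q_i$ is a collider on the path and a parent of $y$. We need four facts.

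\begin{enumerate}
\item[(F1)] Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and the last triple of each path that is discriminating in both is a collider in both or in neither \citep{sr}.

\item[(F2)] A collider path is minimal if and only if it has no \emph{shortcut}. By this we mean an edge between non-consecutive vertices of the path, with an arrowhead at each of its ends that is a non-endpoint of the path. Indeed, a shorter collider subsequence must use a shortcut, and any one shortcut yields such a subsequence.

\item[(F3)] An ancestral graph that is not maximal has non-adjacent vertices $u,v$, each with a spouse that is a proper ancestor of the other. To see this, take an inducing path $\seq{u,w_1,\dots,w_r,v}$ between non-adjacent vertices \citep{rs}. Since $w_1$ cannot be an ancestor of $u$, it is an ancestor of $v$; likewise $w_r$ is an ancestor of $u$. If $u\to w_1$, then $w_r$ would be an ancestor of $v$, which is impossible. So $u\lra w_1$, and similarly $v\lra w_r$.

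\item[(F4)] Let $q\to u$ be an edge of a MAG without undirected edges. Suppose that $q$ has no spouses, that $\pa(q)\subseteq\pa(u)$, and that there is no other directed path from $q$ to $u$. Then changing this edge to $q\lra u$ gives a Markov equivalent MAG. This is a case of Lemma~1 of \citet{zs}. Their remaining hypothesis, that no discriminating path ends in $\seq{w,q,u}$, holds because it would force $q\to w\to u$.
\end{enumerate}

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth, blk/.style={draw,rounded corners,minimum size=8mm}]
\node (x) at (0,0) {$x$};
\node[blk] (q1) at (1.6,0) {$Q_1$};
\node[blk] (q2) at (3.3,0) {$Q_2$};
\node (d) at (4.9,0) {$\cdots$};
\node[blk] (qp) at (6.5,0) {$Q_p$};
\node (b) at (8.1,0) {$b$};
\node (y) at (4.9,-1.9) {$y$};
\draw[<->] (x)--(q1); \draw[<->] (q1)--(q2); \draw[<->] (q2)--(d);
\draw[<->] (d)--(qp); \draw[<->] (qp)--(b); \draw[<->] (b)--(y);
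\draw[->] (q1)--(y); \draw[->] (q2)--(y); \draw[->] (qp)--(y);
\end{tikzpicture}
\caption{The graph $\G^{\lra}(\emptyset)$. Each box is a bi-directed clique, and an edge at a box stands for an edge at each of its vertices. In $\G^{\to}(\emptyset)$, the edge $b\lra y$ is replaced by $b\to y$.}
\label{fig}
\end{figure}

Write $V=\{x,b,y\}\,\dot\cup\,Q$, and divide $Q$ into blocks $Q_1,\dots,Q_p$ with $\prod_i|Q_i|=M(n-3)$. Put $Q_0=\{x\}$ and $Q_{p+1}=\{b\}$. Call a linear order $\prec$ on $Q$ \emph{monotone} if it lists the blocks in increasing or in decreasing order; within a block it is arbitrary. Any two vertices of $Q$ can be placed either way round by a monotone order.

Given $S\subseteq Q$, a monotone order $\prec$ and $e\in\{\lra,\to\}$, define $\G^e(S,\prec)$ as follows. Every vertex of $Q$ is a parent of $y$, the edge from $b$ to $y$ has type $e$, and $x$ is not adjacent to $y$. Two vertices other than $y$ are adjacent if and only if they lie in the same block or in consecutive blocks of $Q_0,\dots,Q_{p+1}$. The edge between them is
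\[
u\lra v\ \text{ if } u,v\notin S,\qquad\quad
u\to v\ \text{ if } u\in S \text{ and either } v\notin S \text{ or } u\prec v.
\]
The two graphs in Theorem~\ref{thm:main}(i) are those with $S=\emptyset$; see Figure~\ref{fig}. For $W\subseteq V$, let $\G_W$ be obtained from $\G$ by deleting all edges with an end outside $W$. If $\G$ is a MAG then so is $\G_W$, since an inducing path in $\G_W$ is one in $\G$.

\begin{lemma}\label{lem:family}
\begin{enumerate}
\item[(a)] $\G^e(S,\prec)$ is a MAG.
\item[(b)] Its Markov equivalence class does not depend on $\prec$.
\item[(c)] $\G^{\lra}(S,\prec)_W$ and $\G^{\to}(S,\prec)_W$ fail to be Markov equivalent if and only if $W\setminus S$ contains $x$, $b$, $y$ and a vertex of every block.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List $S$ according to $\prec$, and then the other vertices with $y$ last. Every directed edge points forwards. A vertex with a spouse lies outside $S$, so it has no proper descendant other than $y$. If $y$ has a spouse then this is $b$, and $b$ has no children. Hence the graph is ancestral, and by (F3) it is maximal.

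(b) A vertex of $S$ has no spouses. Its parents lie in its own block and one neighbouring block, so they are pairwise adjacent. It is therefore never a non-endpoint of a minimal collider path: its two neighbours on the path would be parents of it, hence the endpoints, and they are adjacent. By (F2), the minimal collider paths are thus determined by the adjacencies and by the edge marks at vertices outside $S$. These do not depend on $\prec$, and Theorem~\ref{thm:zzl} applies.

(c) If the condition holds, pick $q_i\in (Q_i\cap W)\setminus S$ for $1\le i\le p$. The path $\seq{x,q_1,\dots,q_p,b,y}$ is discriminating in both graphs, and $b$ is a collider on it only in the first.

Conversely, suppose that the graphs are not equivalent. Then $b,y\in W$, and they differ only in the mark at $b$ on the edge to $y$. All other neighbours of $b$ are adjacent to $y$, so the unshielded colliders agree. By (F1), some path is discriminating in both graphs for a triple centred at $b$ that uses this edge. As $y$ has no children, it is the last vertex of the path, and so the first is $x$. The vertices between $x$ and $b$ meet each of $Q_1,\dots,Q_p$. They are colliders, and $b$ has no child in $Q$, so each of them has a spouse. Thus they lie in $W\setminus S$.
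\end{proof}

In view of (b) we write $\G^e(S)$ when the order does not matter. A pattern that holds throughout an equivalence class also holds for every MAG obtained by mixing edges from different members of the class. Repeating this, we find that it cannot insist on any vertex being in $S$:

\begin{lemma}\label{lem:mix}
Let $F$ be a pattern that separates no two Markov equivalent MAGs without undirected edges. If $\G^e(S)$ has $F$, then so does $\G^e(\emptyset)$.
\end{lemma}

\begin{proof}
We use induction on $|S|$, and may assume $S\ne\emptyset$. Let $j$ be the largest index for which $S$ meets $Q_j$, and take $q\in S\cap Q_j$. Let $\prec_+$ and $\prec_-$ be an increasing and a decreasing monotone order, each placing $q$ last within $Q_j$. By Lemma~\ref{lem:family}(b), both $\G^e(S,\prec_+)$ and $\G^e(S,\prec_-)$ have $F$.

Let $u\notin S\cup\{y\}$ be adjacent to $q$. We claim that $F$ permits $q\lra u$. Note that all non-endpoints of a directed path from $q$ to $u$ lie in $S$.
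\begin{itemize}
\item If $u\in Q_{j-1}\cup Q_j$, work in $\G^e(S,\prec_+)$. The parents of $q$ lie in $S\cap(Q_{j-1}\cup Q_j)$, so they are parents of $u$. Since $q$ has no child in $S$, the edge $q\to u$ is the only directed path from $q$ to $u$.
\item If $u\in Q_{j+1}$, work in $\G^e(S,\prec_-)$. Here $\pa(u)=S\cap Q_j=\pa(q)\cup\{q\}$. Another directed path from $q$ to $u$ would pass through a parent of $q$, giving a directed cycle.
\end{itemize}
In either case (F4) gives an equivalent MAG containing $q\lra u$. This graph has $F$, which proves the claim.

Since $q$ is the last vertex of $S$ under $\prec_+$, the MAG $\G^e(S\setminus\{q\},\prec_+)$ is obtained from $\G^e(S,\prec_+)$ by changing exactly these edges $q\to u$ to $q\lra u$. All of its pairs are in permitted states, so it has $F$. The induction hypothesis now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
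Call $T\subseteq Q$ a \emph{transversal} if it has exactly one vertex in each of $Q_1,\dots,Q_p$. There are $M(n-3)$ transversals. We assign to them distinct features $F_T$ of the criterion, each separating $\G^{\lra}(\emptyset)$ from $\G^{\to}(\emptyset)$. None of the graphs used has an undirected edge.

Consider first a pattern criterion. By Lemma~\ref{lem:family}(c), it contains a pattern $F_T$ separating $\G^{\lra}(Q\setminus T)$ from $\G^{\to}(Q\setminus T)$. These graphs differ in one edge, so $F_T$ permits exactly one of $b\lra y$ and $b\to y$, say the one of type $e$. Then $\G^e(Q\setminus T)$ has $F_T$, and by Lemma~\ref{lem:mix} so does $\G^e(\emptyset)$. Hence $F_T$ separates $\G^{\lra}(\emptyset)$ from $\G^{\to}(\emptyset)$.

Suppose that $F_T=F_{T'}=F$, where $T$ and $T'$ differ in the block $Q_i$. We check, pair by pair, that $\G^e(Q_i)$ has $F$. Its non-adjacent pairs, and its edges with no end in $Q_i$, are as in $\G^e(\emptyset)$. Every other edge has the form $q\to r$ with $q\in Q_i$. Now $q$ lies outside one of the two transversals, say $T$. Then $q\to r$ occurs in $\G^e(Q\setminus T,\prec)$, provided that we choose $q\prec r$ when $r\in Q$. That graph has $F$, so the edge is permitted. Thus $\G^e(Q_i)$ has $F$. But $\G^{\lra}(Q_i)$ and $\G^{\to}(Q_i)$ are equivalent by Lemma~\ref{lem:family}(c). So $F$ permits both $b\lra y$ and $b\to y$, a contradiction.

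Now consider a local criterion, with a support fixed for each feature. Put $U=T\cup\{x,b,y\}$. By Lemma~\ref{lem:family}(c), some feature $F_T$, with support $W$, separates $\G^{\lra}(\emptyset)_U$ from $\G^{\to}(\emptyset)_U$. The set $W$ contains $b$ and $y$ and is connected in one of these graphs, so $W\subseteq U$. For each $e$, the graphs $\G^e(\emptyset)$, $\G^e(\emptyset)_U$ and $\G^e(\emptyset)_W$ then agree on $W$. Hence $F_T$ separates $\G^{\lra}(\emptyset)$ from $\G^{\to}(\emptyset)$, and also $\G^{\lra}(\emptyset)_W$ from $\G^{\to}(\emptyset)_W$. By Lemma~\ref{lem:family}(c), the latter forces $W=U$. So different transversals receive different features.
\end{proof}

For the upper bound we use the following form of the induced path bound of \citet{morrison}, with their argument.

\begin{lemma}\label{lem:count}
Let $x,y$ be vertices of a MAG and let $U\subseteq V\setminus\{x,y\}$. At most $3^{|U|/3}$ minimal collider paths from $x$ to $y$ have all their non-endpoints in $U$.
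\end{lemma}

\begin{proof}
Form an undirected graph on $U\cup\{x,y\}$ from the edges that have an arrowhead at each of their ends lying in $U$. By (F2), the paths in question are its induced paths from $x$ to $y$. If $x$ and $y$ are adjacent there is one. Otherwise, let $x$ have $d$ neighbours. An induced path uses exactly one of them, so by induction on $|U|$ there are at most $d\cdot3^{(|U|-d)/3}\le3^{|U|/3}$ paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By (F2), the property that a given sequence is a minimal collider path is a pattern, and it is local. The same is true if we also require the path to be discriminating. Equivalent MAGs have the same such features. This follows from Theorem~\ref{thm:zzl} and Lemma~3.10 of \citet{ars}, which states that a discriminating path remains discriminating in any equivalent MAG in which its vertices $q_i$ remain colliders.

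Conversely, let $\G_1$ and $\G_2$ be inequivalent. We may assume that they have the same adjacencies and unshielded colliders, as these are among the features. By (F1), some path $\seq{x,q_1,\dots,q_r,b,y}$ is discriminating in both, with $b$ a collider in $\G_1$, say, and not in $\G_2$. In $\G_2$ the edge between $b$ and $y$ has no arrowhead at $b$; otherwise $b\to q_r\to y$, and the graph would not be ancestral. Take a shortest subsequence from $x$ to $y$ that is a collider path in $\G_1$. It is minimal. Its penultimate vertex is $b$, because $x$ is not adjacent to $y$ and each $q_i$ is a parent of $y$. It has three vertices or is discriminating in $\G_1$, and it is not a collider path in $\G_2$. So it separates the two graphs.

It remains to count. There are $O(n^3)$ paths with at most three vertices. Suppose that $y$ has $n-1-j$ parents. On a discriminating collider path $\seq{x,\dots,b,y}$, neither $x$ nor $b$ is a parent of $y$, so there are at most $j^2$ choices for these two vertices. Lemma~\ref{lem:count}, with $U=\pa(y)\cup\{b\}$, gives at most $3^{(n-j)/3}$ minimal paths for each choice. In an ordering with parents before children, $y$ is among the last $j+1$ vertices, so at most $j+1$ vertices have a given value of $j$. The load is therefore at most
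\[
O(n^3)+3^{n/3}\sum_{j\ge0}(j+1)\,j^2\,3^{-j/3}=O(3^{n/3}).\qedhere
\]
\end{proof}

\citet{ars} obtain a criterion of load $O(n^3)$ by recursion. Identify each triple with its reverse. An unshielded triple has \emph{order} $0$. A shielded triple has order $r+1$ if $r$ is the least number such that, on some discriminating path for the triple, all other triples of consecutive vertices have order at most $r$. If there is no such $r$, the triple has no order. They prove that two MAGs are Markov equivalent exactly when they have the same adjacencies and the same colliders with order.

How deep can this recursion be? They observe that the order of a triple on a minimal m-connecting path is bounded by the number of vertices on that path, and \citet[Section~4.5]{hu} describe the associated algorithm as passing through at most $n-2$ levels. One might expect every order to be at most $n$. In fact the trivial bound, the number of triples, is correct up to a constant factor:

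\begin{theorem}\label{thm:order}
For every even $k\ge2$ there is a MAG $\Hk$, with $20k+1$ vertices and no undirected edges, that contains a collider of order $8(k^3-k)$. Hence the largest order of a collider in a MAG on $n$ vertices is $\Theta(n^3)$.
\end{theorem}

The idea is to let the three vertices of a collider act as counters with the pairwise coprime periods $k-1$, $k$ and $k+1$. The vertices of $\Hk$ are $z$ and $a_t,b_t,c_t,x_t,y_t$ for $t\in\mathbb Z$, where the subscripts are read with the following moduli:
\[
\begin{array}{c|ccc}
 & a_t & b_t,\ c_t & x_t,\ y_t\\ \hline
t\text{ even} & 4(k-1) & 4(k+1) & 4k\\
t\text{ odd}  & 4(k+1) & 4(k-1) & 4k
\end{array}
\]
Each of the five letters accounts for $4k$ vertices. Let $A_t=\{a_s\mid s\equiv t \bmod 4\}$, define $B_t,C_t,X_t,Y_t$ in the same way, and put $L_t=A_t\cup B_t\cup C_t$. Call the vertices $a_t,b_t,c_t$ \emph{lower} and the vertices $x_t,y_t$ \emph{upper}. Let $N=4(k^3-k)$. By the Chinese remainder theorem, each element of $A_t\times B_t\times X_t$ equals $(a_s,b_s,x_s)$ for a unique $s$ modulo $N$. The same holds with $c$ in place of $b$, or $y$ in place of $x$.

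Two distinct vertices other than $z$ are adjacent unless they appear together in the following table, which is symmetric:
\[
\begin{array}{c|l}
\text{vertex} & \text{not adjacent to}\\ \hline
a_t & c_{t-1},\ b_{t+1},\ Y_{t+1}\\
b_t & a_{t-1},\ c_t,\ B_t,\ C_{t-1},\ Y_{t+1}\\
c_t & b_t,\ a_{t+1},\ B_{t+1},\ Y_{t+1}\\
x_t & y_{t-1},\ y_t\\
y_t & x_t,\ x_{t+1},\ L_{t-1}
\end{array}
\]
The edges are directed from $L_{t-1}\cup A_t$ to $X_t$ and from $A_t\cup B_t$ to $Y_t$, and are otherwise bi-directed. Finally, $z$ is not adjacent to the vertices of $(A_0\setminus\{a_0\})\cup B_0\cup\{c_0,y_0\}$, and is a parent of every other vertex.

The vertex $z$ has no parents or spouses, and all directed edges not at $z$ run from a lower to an upper vertex. So $\Hk$ is ancestral, and a pair as in (F3) would consist of two non-adjacent upper vertices, each with a spouse that is a parent of the other. But no spouse of $y_t$ is a parent of $x_t$, and no spouse of $x_{t+1}$ is a parent of $y_t$. Hence $\Hk$ is a MAG.

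Call a triple \emph{principal} if, for some $t$, it lies in
\[
(A_t\cup B_t)\times(C_t\cup A_{t+1})\times Y_t
\qquad\text{or}\qquad A_{t+1}\times B_{t+1}\times X_{t+1}.
\]
Such a triple is a shielded collider $u\lra v\lra w$ with $u\to w$. Each of the following is a discriminating path for a principal triple:
\begin{gather}
\seq{z,a_0,c_0,y_0},\label{p1}\\
\seq{x_t,b_t,a_t,c_t,y_t},\label{p2}\\
\seq{y_t,c_t,a_t,a_{t+1},b_{t+1},x_{t+1}}.\label{p3}
\end{gather}

\begin{lemma}\label{lem:paths}
Let $\seq{v_0,\dots,v_l}$ be a discriminating path for a principal triple, all of whose other triples have order. Then it is of the form \eqref{p1}, \eqref{p2} or \eqref{p3}.
\end{lemma}

\begin{proof}
In any MAG, a collider $\seq{u,v,w}$ at the end of a discriminating path satisfies $u\lra v$ and $u\to w$. Since $u$ is not an ancestor of $v$, also $v\lra w$. As $z$ has no spouses, it follows that in $\Hk$
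\begin{quote}
$(*)$\quad the endpoints of a shielded collider with order are an upper vertex and one of its lower parents.
\end{quote}
The vertex $v_l$ is the upper vertex of the principal triple, since upper vertices have no children. The vertices $v_1,\dots,v_{l-2}$ are colliders and parents of $v_l$, so they are lower, as is $v_{l-1}$. By $(*)$, $v_j$ and $v_{j+2}$ are non-adjacent for $1\le j\le l-3$. This also holds for $j=0$ unless $v_0$ is upper.

\emph{Case 1: $v_l=y_t$.} Here $v_1,\dots,v_{l-2}\in A_t\cup B_t$ and $v_{l-1}\in C_t\cup A_{t+1}$. A vertex of $A_t$ is adjacent to all other vertices of $L_t\cup A_{t+1}$, so $v_j\in B_t$ for $1\le j\le l-3$. There are no edges within $B_t$, so $l\le4$. The vertex $v_0$ is not adjacent to $y_t$, and it is not $x_{t+1}$, which is a child of $v_1$. So $v_0=x_t$, or $v_0\in L_{t-1}$, or $v_0=z$ and $y_t=y_0$.

Suppose that $l=3$. Then $v_2\in C_t\cup A_{t+1}$ is a spouse of $x_t$ and of every vertex of $L_{t-1}$, so $(*)$ gives $v_0=z$. Since $z$ is adjacent to $v_1$ and not to $v_2$, the path is \eqref{p1}.

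Suppose that $l=4$. Then $v_1=b_s\in B_t$ and $v_2\in A_t$. The only vertex of $C_t\cup A_{t+1}$ not adjacent to $b_s$ is $c_s$, so $v_3=c_s$. We cannot have $v_0=z$, since $z$ has no neighbour in $B_0$. If $v_0\in L_{t-1}$, then $v_0$ is not adjacent to $v_2$, so $v_0\in C_{t-1}$; but then it is not adjacent to $v_1$ either. So $v_0=x_t$. Choosing a common subscript by the Chinese remainder theorem, we see that the path has the form \eqref{p2}.

\emph{Case 2: $v_l=x_{t+1}$.} Here $v_1,\dots,v_{l-2}\in L_t\cup A_{t+1}$, with $v_{l-2}\in A_{t+1}$ and $v_{l-1}\in B_{t+1}$. The only vertices not adjacent to $x_{t+1}$ are $y_t$ and $y_{t+1}$. The latter has no child or spouse in $L_t\cup A_{t+1}$. So $v_0=y_t$, and $v_1\in C_t\cup A_{t+1}$. The vertex $v_2\in L_t\cup L_{t+1}$ is adjacent to $y_t$, so by $(*)$ it is a parent of $y_t$. Thus $\seq{v_2,v_1,y_t}$ is a principal triple with order. By Case~1 it is the last triple of a path \eqref{p1} or \eqref{p2}, so we may choose $t$ such that $v_1=c_t$ and $v_2=a_t$.

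Since $a_t\notin A_{t+1}\cup B_{t+1}$, we have $l\ge5$. The only vertex of $L_t\cup L_{t+1}$ not adjacent to $a_t$ is $b_{t+1}$, so $v_4=b_{t+1}$. This is not a parent of $x_{t+1}$, so $l=5$. Finally, $v_3\in A_{t+1}$ is not adjacent to $c_t$, so $v_3=a_{t+1}$, and the path is \eqref{p3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Put $\tau_{2t}=\seq{a_t,b_t,x_t}$ and $\tau_{2t+1}=\seq{a_t,c_t,y_t}$. These triples are principal, and $\tau_i=\tau_j$ if and only if $i\equiv j \bmod 2N$. The first triple of \eqref{p1} is unshielded, so $\tau_1$ has order $1$. For $2\le j\le2N$, exactly one path of the form \eqref{p1}, \eqref{p2} or \eqref{p3} ends in $\tau_j$. Its first triple is the reverse of $\tau_{j-1}$, and the triples between the first and the last are unshielded. By Lemma~\ref{lem:paths} and induction, $\tau_j$ has order exactly $j$. In particular, $\tau_{2N}$ has order $2N=8(k^3-k)$.

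For general $n\ge41$, take the largest even $k$ with $20k+1\le n$ and add isolated vertices. This gives a collider of order $(1-o(1))\,n^3/1000$. In the other direction, a graph with a triple of order $r$ has triples of all smaller orders, so $r<n^3$.
\end{proof}

\end{document}
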